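# On the Learnability of Random and Smoothed Tree Automata from Root Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random word automata were recently shown to be learnable in polynomial time from one label per word. No comparable guarantee has been available for tree automata, which evaluate parse trees and nested expressions. We resolve this average-case question for two natural input distributions, and the answers are opposite. First, take any $n$-state tree automaton and redraw each transition with an arbitrarily small constant probability. With high probability, the result is learnable in polynomial time from uniformly random trees of any given size, labelled only at the root. Outside degenerate cases, it is recovered exactly once the trees have $C\log n$ nodes. Second, on perfectly balanced trees of height $h$, even a fully random automaton is hard for statistical queries. For $\log\log n\ll h\le n^{0.04}$, tolerance $n^{-(1/2+o(1))h}$ is necessary and sufficient for learners that make at most $\exp(n^{0.04})$ queries. The shape of the inputs therefore decides whether the same automaton is easy or hard to learn.

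## 1 Introduction

Bottom-up tree automata are the basic finite-state model of computation on hierarchical data. They describe the parse trees of context-free grammars and the evaluation of expressions in a finite algebra. In the plainest learning problem for this model, the learner sees random trees, each with one bit saying whether it is accepted.

The distribution-free problem is cryptographically hard already for word automata [14]. Angluin et al. [1] and Fish and Reyzin [9] therefore asked whether a *random* automaton can be learned under the *uniform* distribution. Early positive results needed more feedback, such as a label at every step of a walk [11] or the identity of the final state [2]. Cheng [6] recently gave a polynomial-time learner for random word automata that uses one label per word.

For trees, efficient learners are known when queries are allowed [16, 20]. Passive methods with guarantees mostly concern generative models, and they either converge in the limit [5] or assume lower bounds on singular values [8]. To our knowledge, the tree form of the average-case question has remained open in both directions. Results for words do not answer it, because a branching transition combines two hidden states rather than a hidden state and a visible letter.

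The difficulty is that a large random tree contains a huge subtree whose state has a distribution that depends on the whole unknown table. Our learner never analyses this distribution. It uses an *exchange test*, which compares the acceptance frequencies of two patterns that differ by a swap of two small subtrees near the root. The swap preserves the law of the huge subtree, so the frequencies agree when the small subtrees reach the same state. The converse can fail: in a group, one uniform factor hides all the others. Our main step shows that after a perturbation, no distribution at all can hide the small subtrees.

Three results follow.

- **Polynomial-time learning.** In the sense of smoothed analysis [21], every tree automaton is learnable from uniformly random trees, with no separation or rank assumption. Fully random automata are recovered up to isomorphism.
- **A superpolynomial lower bound.** Random tree automata cannot be learned with polynomial statistical query resources when the inputs are balanced, even with two leaf symbols.
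- **A matching upper bound.** The exponent of the tolerance in that lower bound is asymptotically exact.

Identifying states by their behaviour in short contexts goes back to Trakhtenbrot and Barzdin [24], and statistical versions appear in [5, 7]. The decay of correlations with height was studied by Cagnetta et al. [4] in a generative model with separate rules at each level. Giapitzakis et al. [12] proved statistical query bounds for permutation semiautomata over large alphabets. Our lower bound concerns a fixed alphabet and one uniformly random table that is reused at every node.

Section 2 fixes notation. Section 3 gives the learner, Section 4 the lower bound, and Section 5 the matching upper bound.

## 2 Background and Notation

Let $\Gamma$ be a fixed finite ranked alphabet with a leaf symbol $\mathsf o$ and a symbol $\mathsf g$ of maximum arity $r\ge2$. A *tree automaton* on $Q=\{1,\dots,n\}$ consists of a table $\delta_{\mathsf s}:Q^j\to Q$ for each symbol $\mathsf s$ of arity $j$, and an acceptance function $f:Q\to\{0,1\}$. The *value* of a tree is defined by
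$$\operatorname{val}(\mathsf s(t_1,\dots,t_j))=\delta_{\mathsf s}(\operatorname{val}t_1,\dots,\operatorname{val}t_j),$$
and its *label* is $\ell(t)=f(\operatorname{val}t)$. A state is *reachable* if it is the value of a tree.

For $0<\sigma\le1$, the *$\sigma$-perturbation* of an automaton redraws each table entry independently with probability $\sigma$, replacing it by a uniform state. It leaves $f$ unchanged. The case $\sigma=1$ is a *random automaton*.

Constants depend only on $\Gamma$ and $\sigma$, logarithms without a base are natural, and $n$ is large. "With high probability" (whp) means with probability $1-o(1)$, uniformly over the unperturbed automaton. Unmarked norms are Euclidean or operator norms.

For trees $u,v$ and states $x,y$, write
$$u*v=\mathsf g(u,v,\mathsf o,\dots,\mathsf o),\qquad x*y=\delta_{\mathsf g}(x,y,\operatorname{val}\mathsf o,\dots,\operatorname{val}\mathsf o).$$
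Products associate to the left. We regard $x*y$ as the cell in row $x$ and column $y$ of a table. Given $\operatorname{val}\mathsf o$, these $n^2$ cells are perturbed independently. As in the tensor encoding of automata by second-order networks [15, 18], we extend the table to a bilinear map on vectors:
$$(p*p')(z)=\sum_{x,y}\mathbf 1[x*y=z]\,p(x)p'(y).$$

Let $\mathcal T_L$ be the set of trees with $L$ nodes. Whenever it is nonempty, $\mathcal U_L$ denotes the uniform distribution on it. A *context* $c$ is a tree with one hole, and $|c|$ counts its other nodes.

If $D$ is the greatest common divisor of the positive arities, then $|\mathcal T_L|\sim a\,b^LL^{-3/2}$ along $L\equiv1\pmod D$, for constants $a,b>0$ [10, Section VI.7]. Since $D$ divides $|c|$, there is a constant $K$ such that, for $L\ge|c|+K$,
$$\Pr_{t\sim\mathcal U_L}\big[t=c[w]\text{ for some tree }w\big]=\frac{|\mathcal T_{L-|c|}|}{|\mathcal T_L|}\ge K^{-|c|}.\tag{1}$$
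Given this event, $w$ has law $\mathcal U_{L-|c|}$. Prefix notation also gives $|\mathcal T_L|\le|\Gamma|^L$.

A *statistical query* (SQ) of tolerance $\tau$ is a function $\chi(t,\ell)\in[-1,1]$. The oracle returns $\mathbb E\,\chi(t,\ell(t))$ up to an arbitrary error of at most $\tau$ [13].

## 3 Smoothed Tree Automata are Learnable in Polynomial Time

We begin with a quantitative form of an observation of Odlyzko [17].

**Lemma 3.1.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $n$. Call an integer vector* close *if its $\ell_\infty$ distance from $V$ is less than $1/(2n+2)$. There is a set $J$ of at most $n$ coordinates such that any two close vectors that agree on $J$ are equal.*

**Proof.** Write a basis of $V$ as the columns of a matrix. Let $J$ index the rows of a maximal square minor of largest absolute value. By Cramer's rule, every coordinate of $v\in V$ is a combination of its coordinates in $J$, with coefficients in $[-1,1]$.

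The difference $d$ of two close vectors is within some $\eta<1/(n+1)$ of a vector $v\in V$. If $d$ vanishes on $J$, then $\|v\|_\infty\le n\eta$. Hence $\|d\|_\infty\le(n+1)\eta<1$, and $d=0$. ∎

For a probability vector $\pi$ on $Q$, define
$$\Phi_\pi(s_1,s_2)=\sum_y\pi(y)\,f(y*s_1*s_2).$$
This is the acceptance probability when an unknown subtree with state distribution $\pi$ sits below two known ones. The next lemma holds for all $\pi$ at once, so $\pi$ may depend on the automaton in any way. Its proof bounds the distance of one row of a random matrix from the span of the others, a standard device [19].

**Lemma 3.2.** *Let $f$ be nonconstant. With probability $1-e^{-\Omega(n)}$, for every probability vector $\pi$ there are states $s_1\ne s_1'$ and $s_2\ne s_2'$ with*
$$|\Phi_\pi(s_1,s_2)-\Phi_\pi(s_1',s_2')|\ge n^{-3}.$$

**Proof.** Partition $Q$ into $B_1,B_2,S$ with $|B_1|=|B_2|=b=\lfloor n/6\rfloor$. Put
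$$g_i(z)=\sum_{x\in B_i}f(z*x).$$
These $2n$ variables are independent. Each summand takes each of the values $0$ and $1$ with probability at least $\sigma/n$. Thus $|\mathbb E(-1)^{g_i(z)}|\le(1-2\sigma/n)^b$, and no value of $g_i(z)$ has probability above $1-\Omega(1)$.

Condition on $g_2$. It takes at most $b+1$ values, so there are at least $n/3$ disjoint pairs of states on which it agrees. The function $g_1$ separates each pair independently with probability $\Omega(1)$. By Chernoff's bound and symmetry, there is a constant $\kappa>0$ such that, with probability $1-e^{-\Omega(n)}$:

> (⋆) Every rule that predicts one of $g_1(z),g_2(z)$ from the other is wrong for at least $\kappa n$ states $z$.

Fix the columns in $B_1\cup B_2$ so that (⋆) holds. For each state $y$, form the integer vector
$$X_y=\big(g_1(y*s),\,g_2(y*s)\big)_{s\in S}.$$
It has $|S|\ge2n/3$ independent blocks of length two, and the vectors for different $y$ are independent.

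Fix $y$ and condition on all the other vectors. Apply Lemma 3.1 to the span $V_y$ of those vectors and the all-ones vector. Each assignment to the coordinates in $J$ extends to at most one close vector. Summing over assignments and using the independence of the blocks gives
$$\Pr[X_y\text{ is close}]\le\prod_{s\in S}G_s,\qquad G_s=\sum_{\zeta}\ \max_{v\text{ extending }\zeta}\Pr[\text{block }s=v].$$
Here $\zeta$ ranges over assignments to the coordinates of block $s$ that lie in $J$. Thus $G_s$ is the best probability of guessing the block from those coordinates.

At most $n/2$ blocks lie entirely in $J$. Every other block has $G_s\le1-\sigma\kappa$, by (⋆) and because $y*s$ equals each state with probability at least $\sigma/n$. So, except with probability $n(1-\sigma\kappa)^{n/6}$, no $X_y$ is close to $V_y$.

Now take any $\pi$, and let $[\theta-\eta,\theta+\eta]$ be the smallest interval containing the values of $\Phi_\pi$. Each coordinate of $\sum_y\pi(y)X_y$ is a sum of $b$ such values, so it is within $b\eta$ of $b\theta$. Choose $y$ with $\pi(y)\ge1/n$. Then $X_y$ is within $nb\eta$ of $V_y$, which forces
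$$\eta\ge\frac1{(2n+2)nb}\ge n^{-3}.$$
Finally, choose a point that differs in both coordinates from a maximizer and from a minimizer of $\Phi_\pi$. Its value differs from one of the two extremes by at least $\eta$. ∎

Next we show that any pair of distinct states can be steered to any other such pair.

**Lemma 3.3.** *With probability $1-e^{-\Omega(n)}$, for all states $p\ne q$ and $s\ne s'$ there are states $x_1,x_2,x_3$ with*
$$p*x_1*x_2*x_3=s,\qquad q*x_1*x_2*x_3=s'.$$

**Proof.** Fix $p,q,s,s'$, and split the columns into three groups of size at least $\lfloor n/3\rfloor$.

Reveal $(p*x,q*x)$ for $\lfloor n/8\rfloor$ columns $x$ of the first group. With conditional probability at least $\sigma^2/2$, each trial gives two distinct states that appeared in no earlier trial. Except with probability $e^{-\Omega(n)}$, we obtain $\Omega(n)$ disjoint pairs.

For each such pair $(y,y')$ and each column $x$ of the second group, reveal $(y*x,y'*x)$. These trials use distinct cells, and their number is between $\Omega(n^2)$ and $n^2/8$. With conditional probability at least $\sigma^2/2$, each gives a new ordered pair of distinct states. Except with probability $e^{-\Omega(n)}$, we obtain a set $P$ of $\Omega(n^2)$ pairs.

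Now take a column of the third group and a pair $(y,y')\in P$. Consider the event that, in this column, $y$ is the only row redrawn to $s$ and $y'$ is the only row redrawn to $s'$. It has probability
$$(\sigma/n)^2(1-2\sigma/n)^{n-2}\ge\sigma^2/(en)^2.$$
These events are disjoint for different pairs. Each column therefore succeeds with probability $\Omega(1)$, independently of the other columns. A union bound over the at most $n^4$ quadruples finishes the proof. ∎

The states used for steering must be supplied by small trees, all of the same size.

**Lemma 3.4.** *Let $M=\lfloor\log_{r+1}\log n\rfloor$. There is a constant $C_1$ such that whp one of the following holds:*

*(a) fewer than $M$ states are reachable;*

*(b) for some $m\le C_1\log n$, every state is the value of a tree with exactly $m$ nodes.*

*If $\sigma=1$, then (b) holds whp.*

**Proof.** Reveal entries one at a time, and call a state *seen* once it is the value of a revealed entry. Stop when $n/2$ states are seen. Until then, each entry gives a new state with conditional probability at least $\sigma/2$. The probability that a batch of $s$ entries is completed with fewer than $\sigma s/4$ new states is therefore at most $e^{-\sigma s/16}$.

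*Seeds.* In round $i=0,\dots,M$, reveal all entries whose arguments lie in $\{q_1,\dots,q_i\}$. If $i<M$, choose a seen state $q_{i+1}$ outside this set, starting with $q_1=\operatorname{val}\mathsf o$. If there is no such state, the set is closed under all tables and (a) holds. For $\sigma=1$ this has probability at most $M^2/n$, since $q_i*q_i$ is first revealed in round $i$.

Suppose instead that all rounds are completed. By induction, a state seen in round $i$ is the value of a tree with at most $(r+1)^i\le\log n$ nodes. At least $M^2$ entries have been revealed. Apart from an event of probability $o(1)$, the set $F_0$ of seen states outside $\{q_1,\dots,q_M\}$ has size at least $\sigma M^2/4-M\ge M$.

*Growth.* Let $b=\lceil8/\sigma\rceil\le M$. Given $F_j$, reveal $x*q_i$ for $x\in F_j$ and $i\le b$, and let $F_{j+1}$ be the set of new states. These entries are fresh, because no member of $F_j$ has yet been used as an argument. Unless we stop, $|F_{j+1}|\ge2|F_j|$ except with probability $e^{-|F_j|/2}$. These probabilities sum to $o(1)$. Each round adds at most $(r+1)^b+r$ nodes to the trees, so $n/2$ states are values of trees with $O(\log n)$ nodes.

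*Equal sizes.* Put $a=\lceil n/\log^2n\rceil$. By pigeonhole, some set $R$ of $a$ states is represented by trees of one common size $O(\log n)$.

The probability that there are sets $A,Z$ of size $a$ with $(A*A)\cap Z=\emptyset$ is at most $4^n(1-\sigma a/n)^{a^2}=o(1)$. Hence whp
$$|Q\setminus(A*A)|<a\quad\text{whenever }|A|\ge a.\tag{2}$$
Similarly, the probability that some set $A$ of size $n-a$ has $A*A\ne Q$ is at most
$$n\binom na(1-\sigma/n)^{(n-a)^2}=e^{-\sigma n+o(n)}.$$
Thus $(R*R)*(R*R)=Q$, which gives (b). ∎

**Theorem 3.5.** *Fix $\Gamma$ and $\sigma\in(0,1]$. There are a constant $C$ and an algorithm such that, for every $n$-state automaton, its $\sigma$-perturbation $\mathcal A$ has the following properties whp.*

1. *For every $L$ and all $\varepsilon,\beta\in(0,1)$, given $n,\varepsilon,\beta$ and labelled examples from $\mathcal U_L$, the algorithm runs in time $\operatorname{poly}(n,L,1/\varepsilon,\log(1/\beta))$. With probability at least $1-\beta$, it outputs a tree automaton with error at most $\varepsilon$ under $\mathcal U_L$.*
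2. *Suppose also that $f$ is nonconstant, at least $\log\log n$ states are reachable, and $L\ge C\log n$. Then, with probability at least $1-\beta$, the output is isomorphic to $\mathcal A$.*

*The number of examples is bounded independently of $L$.*

**Proof.** We first assume the conditions of part 2. Whp, the conclusions of Lemmas 3.2, 3.3 and 3.4(b) then hold. Call a tree *small* if it has at most $C_1\log n$ nodes, and a *candidate* if it has at most $rC_1\log n+1$ nodes.

*The exchange test.* For trees $u,v$, let
$$\Psi(u,v)=\Pr\big[\ell(t)=1\ \big|\ t=w*u*v\text{ for some }w\big].$$
The conditional law of $w$ depends only on $|u|+|v|$. Therefore
$$\Psi(u,v)=\Phi_\pi(\operatorname{val}u,\operatorname{val}v),\quad\text{where $\pi$ depends only on }|u|+|v|.\tag{3}$$
For a triple $\mathbf a=(a_1,a_2,a_3)$ of small trees, write $u*\mathbf a=u*a_1*a_2*a_3$. For candidates $u,v$, define
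$$\Delta(u,v)=\max_{\mathbf a,\mathbf b}\big|\Psi(u*\mathbf a,\ v*\mathbf b)-\Psi(v*\mathbf a,\ u*\mathbf b)\big|.$$
The two patterns have the same total size. By (3), $\Delta(u,v)=0$ when $\operatorname{val}u=\operatorname{val}v$.

Suppose that $p=\operatorname{val}u$ differs from $q=\operatorname{val}v$. Restrict the maximum to triples whose trees have exactly $m$ nodes. This fixes one vector $\pi$ in (3). Take $s_1,s_1',s_2,s_2'$ from Lemma 3.2 for this $\pi$. By Lemmas 3.3 and 3.4(b), one such triple $\mathbf a$ steers $(p,q)$ to $(s_1,s_1')$, and another such triple $\mathbf b$ steers $(q,p)$ to $(s_2,s_2')$. Hence $\Delta(u,v)\ge n^{-3}$.

*Estimation.* All contexts used in these tests have $O(\log n)$ nodes, so there are $n^{O(1)}$ of them. For $C$ large enough, (1) gives each of them probability $n^{-O(1)}$. By Chernoff's bound, $n^{O(1)}\log(2/\beta)$ examples estimate every required value of $\Psi$ to within $n^{-3}/5$, except with probability $\beta/4$. Comparing the estimated $\Delta$ with $n^{-3}/2$ then partitions the candidates exactly by value.

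*Reconstruction.* Take the $n$ classes as states, and choose a small representative of each. A symbol applied to representatives gives a candidate, and the class of that candidate is the corresponding table entry. This recovers all the tables.

To recover $f$, we show that each state $z$ appears at the root with probability $n^{-O(1)}$. Consider trees $w*\mathbf a$ in which the three trees of $\mathbf a$ have size $m$. The conditional law of $w$ does not depend on $\mathbf a$, and some state $y$ has conditional probability at least $1/n$. By Lemma 3.3, some such $\mathbf a$ takes $y$ to $z$, and (1) applies. Evaluating polynomially many examples with the recovered tables therefore reveals all of $f$, except with probability $\beta/4$.

*The remaining cases.* If $L<C\log n$, then $|\mathcal T_L|=n^{O(1)}$. With probability $1-\beta$, a polynomial sample contains every tree in $\mathcal T_L$. We output the automaton that has one state for each observed subtree and a sink.

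Otherwise, run the reconstruction, aborting if any step is undefined. Output its result if it is correct on $\lceil\varepsilon^{-1}\log(4/\beta)\rceil$ fresh examples. An exact reconstruction always passes this test, which proves part 2. A hypothesis with error above $\varepsilon$ passes with probability at most $\beta/4$.

If the reconstruction aborts or fails the test, search all automata with at most $M$ states. There are $\exp(O(M^r\log M))=n^{o(1)}$ of them. Output one that is consistent with $O(\varepsilon^{-1}\log(n/\beta))$ fresh examples. One exists if $f$ is constant or Lemma 3.4(a) holds. By a union bound, its error is at most $\varepsilon$ except with probability $\beta/4$. If $f$ is nonconstant and Lemma 3.4(b) holds, the analysis of the reconstruction applies. This proves part 1. ∎

**Corollary 3.6.** *For any fixed nonconstant $f$, whp a random tree automaton is identified up to isomorphism in polynomial time from $\mathcal U_L$, for every $L\ge C\log n$. This can be done with $n^{O(1)}$ statistical queries of tolerance $n^{-O(1)}$.*

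**Proof.** For $\sigma=1$, Lemma 3.4(b) holds whp. Each value of $\Psi$ is a conditional probability given an event of probability $n^{-O(1)}$. Once the tables are known, so is each value of $f$. Two statistical queries estimate each such quantity. ∎

Exact identification means that examples of a single size yield correct predictions at all sizes. The reconstruction also uses only two properties of $\mathcal U_L$: contexts of logarithmic size have inverse-polynomial probability, and the law of the subtree in the hole depends on the context only through its size. That law could even be chosen by an adversary who knows the automaton.

## 4 Tree Automata with Balanced Inputs

In this section and the next, $\Gamma$ has one binary symbol and $k\ge2$ leaf symbols, and $\sigma=1$. Let $\mathcal B_h$ be the distribution of the perfect binary tree of height $h$ with independent uniform leaves. Let $p_h$ be the law of its value, so that $p_{h+1}=p_h*p_h$.

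We use the matrix Bernstein inequality [25, Theorem 1.6]. Let $Z_i$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_i\|\le R$. If both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$, then
$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).\tag{4}$$
Write $e_x$ for the standard basis vectors and $\mathbf u$ for the uniform probability vector. Let $U$ be the $n\times n$ matrix with all entries $1/n$.

**Lemma 4.1.** *Let items $c$ have weights $0\le w_c\le w$ and colours $a_c\in Q$, with each colour having total weight at most $2/n$. Let $z_c$ be independent uniform states. For $0<\rho\le1$,*
$$\Pr\Big[\big\|\textstyle\sum_cw_c\,e_{a_c}(e_{z_c}-\mathbf u)^\top\big\|\ge\rho/n\Big]\le2n\exp\big(-\rho^2/(5nw)\big).$$

**Proof.** Each summand has norm at most $w$. The two variance matrices are at most $\sum_cw_c^2e_{a_c}e_{a_c}^\top$ and $\sum_cw_c^2I/n$. Both have norm at most $2w/n$, so (4) applies. ∎

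There are $N_j=k^{2^j}$ perfect trees of height $j$. Let $j_0$ be the least $j$ with $N_j\ge n^{0.6}$, so that $j_0=\log_2\log n+O(1)$. Call an entry *low* if it is used to evaluate some perfect tree of height at most $j_0$. The low entries can be revealed level by level, and given them the other cells are independent and uniform.

Give the cell $(x,y)$ the *weight* $p_{j_0}(x)p_{j_0}(y)$. Put $\lambda=\sqrt{(\log n)/n}$ and
$$K_1(x,z)=\tfrac1n|\{y:x*y=z\}|,\qquad K_2(y,z)=\tfrac1n|\{x:x*y=z\}|.$$

**Definition 4.2.** A table is *regular* if the following hold.

- **(R1)** Every cell has weight at most $n^{-1.1}$. For each state $z$, the low cells with value $z$ have total weight at most $n^{-1.1}$.
- **(R2)** $n\|p_{j_0+1}-\mathbf u\|_\infty\le n^{-0.04}$.
- **(R3)** $\|K_i-U\|\le4\lambda$ for $i=1,2$, and every state occupies between $(1-4\lambda)n$ and $(1+4\lambda)n$ cells.

Set $\xi_j=n\|p_j-\mathbf u\|_\infty$, $\eta_j=\sqrt n\|p_j-\mathbf u\|$, and $j_1=j_0+10$.

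**Lemma 4.3.** *A random table is regular whp. For a regular table, $\xi_j\le n^{-0.03}$ for all $j>j_0$. Moreover, $\eta_j\le5\lambda$ and $\xi_j\le45(\log n)/\sqrt n$ for all $j\ge j_1$.*

**Proof.** There are at most $2n^{0.3}$ perfect trees of height at most $j_0-2$. While their values are distinct, each uses a fresh entry. By the birthday bound, their values are all distinct whp.

The fewer than $n^{0.6}$ trees of height $j_0-1$ then use distinct fresh cells. Whp none of their values equals a value from a lower height, and no value occurs three times. Each cell used at height $j_0$ therefore serves at most four of the $N=N_{j_0}<n^{1.2}$ trees.

There are at most $2N$ low entries. By Chernoff's bound, whp each state is the value of at most $H=O(\log n+N/n)$ of them. Thus $p_{j_0}(z)\le4H/N$. Both quantities in (R1) are at most $16H^3/N^2=O(n^{-1.2}\log^3n)$, which proves (R1).

Given the low entries, $p_{j_0+1}(z)$ is a fixed term of at most $n^{-1.1}$ plus a sum of independent terms in $[0,n^{-1.1}]$. This sum has mean $(1-O(n^{-0.1}))/n$, so Chernoff's bound gives (R2). For (R3), apply Lemma 4.1 with weights $n^{-2}$, colouring cells by row or by column, and apply Chernoff's bound to the counts.

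Now fix a regular table and write $p_j=\mathbf u+d$. Then
$$p_{j+1}=\mathbf u*\mathbf u+(K_1-U)^\top d+(K_2-U)^\top d+d*d.$$
Each state occupies at most $2n$ cells. Hence $\|d*d\|_\infty\le2n\|d\|_\infty^2$, and Cauchy–Schwarz gives $\|d*d\|\le\sqrt{2n}\|d\|^2$. It follows that
$$\eta_{j+1}\le4\lambda+8\lambda\eta_j+2\eta_j^2,\qquad \xi_{j+1}\le4\lambda+8\sqrt{\log n}\,\eta_j+2\xi_j^2.$$
Start from $\eta_{j_0+1}\le\xi_{j_0+1}\le n^{-0.04}$. The bounds $\eta_j\le n^{-0.04}$ and $\xi_j\le n^{-0.03}$ persist by induction. Four iterations give $\eta_j\le5\lambda$, and five more give $\xi_j\le45(\log n)/\sqrt n$. These bounds also persist. ∎

We next evaluate the same random input with two automata. Let $\rho_j$ be the *maximal correlation* of their values $X,Y$ at height $j$. This is the supremum of $\mathbb E\,\varphi(X)\psi(Y)$ over functions of mean zero and variance one.

**Lemma 4.4.** *There is a constant $C_0\ge1$ with the following property. Fix low entries that satisfy (R1), and complete them independently to two tables $\delta,\delta'$. Outside an event of probability $\exp(-n^{0.05})$, if both tables are regular, then*
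$$\rho_h\le\Big(\frac{C_0\log^2n}{n}\Big)^{h-j_0-20}\qquad\text{for all }h\ge j_0+20.$$

**Proof.** Fix a regular $\delta$. The two automata agree up to height $j_0$. Their joint law at height $j_0+1$ is therefore the matrix
$$P=\sum_cw_c\,e_{\delta(c)}e_{\delta'(c)}^\top,$$
where $w_c$ is the weight of the cell $c$. The low cells contribute a diagonal matrix of norm at most $n^{-1.1}$. By Lemma 4.1, the other cells contribute a rank-one matrix plus an error of norm at most $n^{-1.02}$, except with probability $2n\exp(-n^{0.06}/5)\le\exp(-n^{0.05})$.

The maximal correlation is the second singular value of $P$ after its rows and columns are divided by the square roots of the marginals. If both tables are regular, all marginals are at least $1/(2n)$. Hence
$$\rho_{j_0+1}\le2n(n^{-1.1}+n^{-1.02})\le n^{-0.01}.$$

For $j>j_0$, let $(X_1,Y_1)$ and $(X_2,Y_2)$ be the values of the two subtrees of height $j$. These two pairs are independent. Let $\varphi$ have mean zero and variance one under $p_{j+1}$, and use the orthogonal decomposition
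$$\varphi(X_1*X_2)=\varphi_1(X_1)+\varphi_2(X_2)+\varphi_{12}(X_1,X_2),\qquad \varphi_i(X_i)=\mathbb E[\varphi(X_1*X_2)\mid X_i].\tag{5}$$
We have $\varphi_i=(K_i+E_i)\varphi$, where $|E_i|\le\xi_jK_i$ entrywise. Thus $\|E_i\|\le2\xi_j$. Since $U\varphi$ is constant and $\|\varphi\|^2\le2n$,
$$\operatorname{Var}\varphi_i(X_i)\le\tfrac2n\|\varphi_i-U\varphi\|^2\le4(4\lambda+2\xi_j)^2.$$

Decompose a function $\psi$ of the second automaton in the same way. Terms with different subscripts are uncorrelated, as one sees by averaging over one of the two independent pairs. On the terms with subscript $12$, conditional expectation acts as the tensor square of an operator of norm $\rho_j$. This is Witsenhausen's tensorization argument [26], and it shows that these terms contribute at most $\rho_j^2$. Writing $\xi_j'$ for the deviation of the second automaton, we obtain
$$\rho_{j+1}\le8(4\lambda+2\xi_j)(4\lambda+2\xi'_j)\,\rho_j+\rho_j^2.$$

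By Lemma 4.3, the sequence does not increase. From $j_1$ on, the coefficient of $\rho_j$ is $O(\log^2n/n)$. Seven further iterations give $\rho_j\le\log^2n/n$, and each later level multiplies the bound by $O(\log^2n/n)$. ∎

The passage from small correlations to an SQ bound follows [3, 22].

**Theorem 4.5.** *Fix $f$, and let $\alpha$ be its fraction of accepting states. Let $j_0+22\le h\le n^{0.04}$ and*
$$\tau=\Big(\frac{C_0\log^2n}{n}\Big)^{(h-j_0-21)/2}.$$
*Consider any learner that makes at most $\exp(n^{0.04})$ statistical queries of tolerance at least $\tau$ under $\mathcal B_h$. There is a valid oracle against which its hypothesis has error at least $\min(\alpha,1-\alpha)-o(1)$, whp over the random automaton and the learner's coins.*

**Proof.** Fix the learner's coins, and fix low entries that satisfy (R1). Write $\ell_\delta$ for the label function of a completion $\delta$, and $\mu_\delta$ for its mean.

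Fix a function $\psi$ on trees with $|\psi|\le2$. Let $\mathcal E$ be the event that $\delta$ is regular and $|\operatorname{Cov}(\psi,\ell_\delta)|>\tau/2$. Let $\nu=\Pr[\mathcal E]$, and let $s_\delta$ be the sign of this covariance. Apply Cauchy–Schwarz to $\psi$ and $\mathbb E_\delta[\mathbf 1_{\mathcal E}s_\delta(\ell_\delta-\mu_\delta)]$. The bound in Lemma 4.4 is at most $\tau^2/32$, so
$$\frac{\nu^2\tau^2}{16}\le\mathbb E_{\delta,\delta'}\Big[\mathbf 1_{\mathcal E}(\delta)\mathbf 1_{\mathcal E}(\delta')\,|\operatorname{Cov}(\ell_\delta,\ell_{\delta'})|\Big]\le\frac{\nu^2\tau^2}{32}+e^{-n^{0.05}}.$$
Hence
$$\nu\le6\tau^{-1}e^{-n^{0.05}/2}.\tag{6}$$

Every query has the form $\chi(t,\ell)=\chi(t,0)+\ell\psi(t)$ with $|\psi|\le2$. Round $\mu_\delta$ down to a multiple $\tilde\mu$ of $\tau/4$. The oracle answers $\mathbb E\chi(t,0)+\tilde\mu\,\mathbb E\psi$ whenever this answer is valid, and gives the true expectation otherwise. The first answer is valid if $|\operatorname{Cov}(\psi,\ell_\delta)|\le\tau/2$.

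For each of the at most $5/\tau$ values of $\tilde\mu$, run the learner on answers of the first kind. Collect all the functions $\psi$ and all the final hypotheses. This list does not depend on $\delta$, and it has at most $5(e^{n^{0.04}}+1)/\tau$ members. Since $\tau^{-2}\le n^h$, (6) and Lemma 4.3 show that whp every member has covariance at most $\tau/2$ with $\ell_\delta$ in absolute value.

On this event the real run is one of the listed runs. Its hypothesis $\theta$ has error
$$(1-\mu_\delta)\mathbb E\theta+\mu_\delta(1-\mathbb E\theta)-2\operatorname{Cov}(\theta,\ell_\delta)\ge\min(\mu_\delta,1-\mu_\delta)-\tau.$$
Finally, $\tau=o(1)$, and $\mu_\delta=\alpha+o(1)$ by Lemma 4.3. ∎

Corollary 3.6 and Theorem 4.5 together give a separation at equal input size.

**Corollary 4.6.** *Let $f$ accept $\lfloor n/2\rfloor$ states, and let $h=\lceil\log_2n\rceil$ and $L=2^{h+1}-1$. Under $\mathcal U_L$, polynomially many queries of inverse-polynomial tolerance identify a random automaton exactly. Under $\mathcal B_h$, any constant advantage over guessing requires more than $\exp(n^{0.04})$ queries or tolerance $n^{-(1/2-o(1))\log_2n}$.*

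## 5 Automata Extraction from Balanced Inputs

We now show that the exponent in Theorem 4.5 cannot be improved. We need the following result.

**Theorem 5.1** (Tikhomirov [23]). *For all $a>1$ and $b>0$ there are $c,c',N_0>0$ with the following property. Let $N\ge\max(N_0,an)$. Let $G$ be an $N\times n$ matrix with i.i.d. entries satisfying $\sup_x\Pr[|G_{11}-x|\le1]\le1-b$, and let $B$ be any fixed $N\times n$ matrix. Then the least singular value of $G+B$ exceeds $c\sqrt N$ with probability at least $1-e^{-c'N}$.*

**Theorem 5.2.** *There are constants $c_0,C_2>0$ and an SQ learner for which the following holds whp over the random table. For every nonconstant $f$ and every $h\ge j_0+15$, the learner makes at most $n^{C_2}2^h$ queries of tolerance $n^{-C_2}(c_0/n)^{h/2}$ and returns a hypothesis with error zero under $\mathcal B_h$.*

**Proof.** We may assume that the table is regular and satisfies (2) and Lemma 3.3. By binomial tail bounds, we may also assume that no state occurs more than $\log n$ times in any row or column, and that no two rows agree in more than $\log n$ columns.

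*Step 1: averaging over a uniform sibling.* Let $g$ be a unit vector whose coordinates sum to zero. The vectors $K_1g$ and $K_2g$ have the same average $\theta$, and $|\theta|\le4\lambda/\sqrt n$ by (R3). Their centred versions are $K_ig'$, where $g'=g-\theta\mathbf 1$ and $\|g'\|\ge1$. We claim that whp, for all such $g$,
$$\|K_1g'\|^2+\|K_2g'\|^2=\Omega(1/n).\tag{7}$$

Fix a set $A$ of $\lceil7n/8\rceil$ states. Let $W$ consist of the rows of $nK_1$ and $nK_2$ indexed by $A$. Condition on the cells in $A\times A$. Each row of $W$ is then a fixed vector plus $\lfloor n/8\rfloor$ independent uniform basis vectors, and different rows use disjoint cells.

In each row, shorten or extend this sequence of basis vectors to an independent $\operatorname{Poisson}(n/8)$ length. The resulting matrix $W'$ is a fixed matrix plus one with i.i.d. $\operatorname{Poisson}(1/8)$ entries. Theorem 5.1 gives $\|W'g'\|=\Omega(\sqrt n)$ for all $g$, whp.

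Whp each row changes by at most $s=\sqrt n\log n$ basis vectors. Split each of them as $(e_z-\mathbf u)+\mathbf u$. By (4), applied conditionally on the lengths, the centred parts form a matrix of norm $O(\sqrt{s\log n})=o(\sqrt n)$ whp. The remaining parts map $g'$ to a vector of norm at most $\sqrt{2n}\,s|\theta|=o(\sqrt n)$. This proves (7).

*Step 2: averaging over the true sibling.* Write $\bar g$ for the average of $g$. We claim that whp, for all unit vectors $a,b,g$,
$$\Big|\sum_{x,y}a(x)b(y)\big(g(x*y)-\bar g\big)\Big|=O(n^{1/4}\log n).\tag{8}$$
For $g=e_z$, the row and column counts bound the left side by $\log n+1$. The coordinates of $g$ above $n^{-1/4}$ in absolute value have $\ell_1$ norm at most $n^{1/4}$, so they contribute $O(n^{1/4}\log n)$.

For fixed $a,b$ and $g\in\{\pm1\}^n$, Hoeffding's inequality bounds the left side by $4\sqrt n$, except with probability $2e^{-8n}$. Take a union bound over the sign vectors and over two $1/4$-nets of size at most $9^n$. By convexity, the left side is at most $8\sqrt n\|g\|_\infty$ for all $g$ and all unit $a,b$. The remaining coordinates thus contribute at most $8n^{1/4}$, which proves (8).

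For $j\ge j_1$ we have $\|p_j-\mathbf u\|\le5\lambda/\sqrt n$. By (8), replacing the uniform sibling by one with law $p_j$ changes $K_ig$ by $o(n^{-1/2})$ in norm. Variances under $p_j$, $p_{j+1}$ and $\mathbf u$ agree up to a factor $1+o(1)$. So (7) gives a constant $c_0\in(0,1/2)$ such that, in the notation of (5) and for every $\varphi$,
$$\max_i\operatorname{Var}\varphi_i(X_i)\ge\frac{c_0}n\operatorname{Var}\varphi(X_1*X_2).\tag{9}$$

*Step 3: grouping subtrees by value.* For a node $v$, let $F_v(z)$ be the acceptance probability given that $v$ has value $z$. At the root, $F_v=f$ has variance at least $c_0/n$. Descending with (9), we find at every height from $h$ down to $j_1$ a node $v$ and states $s,s'$ with
$$|F_v(s)-F_v(s')|\ge\gamma:=(c_0/n)^{h/2}.$$

Let $j\in\{j_1,j_1+1,j_1+2\}$. There are $n^{O(1)}$ perfect trees of height $j+3$. For each of them and each node at that height, estimate the acceptance probability given that this subtree occurs at this node, to within $\gamma/5$. The stated number of queries and tolerance suffice.

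Compare two trees of height $j$ by completing both with the same three right siblings, in all possible ways and at all nodes. Trees with equal values always give equal probabilities. Every state occurs at every height above $j_0$, so Lemma 3.3 shows that trees with different values give a gap of at least $\gamma$ in some comparison. We obtain the partitions $P_0,P_1,P_2$ by value at the three heights.

*Step 4: aligning the heights.* We now know two copies of the table, $P_0\times P_0\to P_1$ and $P_1\times P_1\to P_2$. Search for a bijection $P_0\to P_1$ under which the same pairs of cells have equal entries in both copies. The bijection that preserves values qualifies. Any other would give permutations $\phi\ne\mathrm{id}$ and $\phi'$ of $Q$ with
$$\phi(x)*\phi(y)=\phi'(x*y)\quad\text{for all }x,y.$$
Whp no such pair exists, as we see from two cases.

- If $\phi$ moves at least $n/2$ states, the identity imposes conditions on at least $n^2/6$ disjoint pairs of cells. The union bound is $(n!)^2n^{-n^2/6}=o(1)$.
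- Otherwise, $\phi$ fixes a set $A$ of more than $n/2$ states, and $\phi'$ fixes every state in $A*A$. By (2) and the row counts, each row has $o(n)$ entries outside $A*A$. For a moved state $x$, rows $x$ and $\phi(x)$ would then agree in $n/2-o(n)$ columns, which we have excluded.

We can therefore evaluate any input from its subtrees of height $j_1$. Each state has probability at least $1/(2n)$ at the root, so $n$ further queries determine $f$. ∎

When $h/\log\log n\to\infty$ and $h\le n^{0.04}$, Theorems 4.5 and 5.2 both place the critical tolerance at $n^{-(1/2+o(1))h}$.

## 6 Conclusion

One label per uniformly random tree suffices to learn a random tree automaton in polynomial time. The same holds for an arbitrary automaton after a small constant fraction of its transitions is redrawn. Such trees expose small subtrees near the root, and the perturbation prevents the rest of the input from hiding them. Balanced trees expose no such subtrees. Each level then weakens the signal by a factor of about $\sqrt n$, and no statistical query learner avoids this loss.

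## Appendix A: Limitations

The results are asymptotic, and the polynomials have large degree. In Theorem 3.5, the proof gives degree $2^{O(1/\sigma)}$ for a fixed alphabet, and $f$ must be chosen before the perturbation. The exchange test needs a symbol of arity at least two, so it gives no result for word automata. Theorem 4.5 applies to statistical query learners and does not rule out other algorithms. Theorem 5.2 bounds the number of queries and their tolerance, but we make no claim about the running time of its alignment step.
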